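# How Deep Is In-context Alignment? Tight Bounds for Full and Causal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) explain self-correction in language models by showing that a transformer with $N-1$ blocks can take one gradient step on the Plackett–Luce loss of $N$ scored responses. We determine how much depth this step needs. With full attention, **three blocks and five heads in total suffice for every $N$**, with no feed-forward networks and with width independent of $N$. With causal attention, no constant depth suffices for a small model at high accuracy. When token-wise computation is free, $L$ causal layers need size $N^{1/L}$ up to polylogarithmic factors, and we give a matching construction. The optimal depth of a causal transformer of polylogarithmic size is therefore $\Theta(\log N/\log\log N)$. The lower bound is unconditional. It also improves the exponent in the multi-layer decoder lower bound of Chen, Peng and Wu from $2^{-4L}$ to $1/L$, for a different explicit task.

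## 1 Introduction

> "*What has gone by cannot be amended; what is to come can still be pursued.*" (Analects, 18.5)

A language model that corrects itself reads its earlier answers, together with judgments of their quality, and then tries again. Wang, Wu, Wei, Jegelka and Wang [1] model this process as *in-context alignment*: the forward pass performs gradient descent on a ranking loss defined by the context. Their main theorem builds such a transformer for the Plackett–Luce (PL) loss. Each block finds the best remaining response, adds its term to the gradient, and removes it. One step on $N$ responses costs $N-1$ blocks, which they read as evidence that ranking calls for depth.

We show that the responses need not be removed one at a time. Every response can compute its own term of the gradient by attending to the responses that score no higher than it does. One more layer adds up the terms. Ordinary softmax heads can realize this reward-dependent mask, so the depth drops from $N-1$ to three.

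This argument lets early responses look at later ones, which a causal mask forbids. We prove that the obstruction is real. Under a causal mask the gradient can be maintained in a search tree over the rewards, with one round of attention per level, and this trade-off between depth and width is essentially optimal. For the lower bound we hide a polynomial on a tree inside the PL gradient, and show that each attention layer accounts for only one level of the tree.

## 2 Formulation

We use the task and architecture of [1]. Their construction is exact only in a limit of infinite weights, so we keep the approximation error explicit.

### 2.1 Alignment Task

The context consists of $N\ge2$ triplets $e_i=(x,y_i,r_i)$. The query $x\in\mathbb R^{n_x}$ is a unit vector, the responses are $y_i\in\mathbb R^d$, and the rewards are $r_i\in[0,1]$. Fix a matrix $W$ and a step size $\eta>0$, and write $\bar y_i=y_i-Wx$.

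An input is *admissible* if $\|\bar y_i\|\le R$ for all $i$ and the rewards are pairwise at least $\delta\in(0,1]$ apart. Some gap is unavoidable, because transformers are continuous and the gradient jumps when two rewards cross.

Implicit constants may depend on $R$, $\eta$ and $\|W\|$. For a target accuracy $\varepsilon\in(0,1)$, put
$$\Lambda=\log\frac{N(n_x+d)}{\delta\varepsilon}.$$

### 2.2 Transformer Model

**Standard transformers.** A block consists of multi-head softmax attention followed by a one-hidden-layer ReLU network (FFN), both with residual connections. Token $t$ starts as
$$h_t=(x,y_t,r_t,1,t,t^2,0,\dots,0).$$
The coordinates $(1,t,t^2)$ replace the one-hot positions used in [1]. We also prepend a blank token $h_0=0$. Appendix C.1 shows that the three-block result survives without positions or a blank token.

Under *full* attention token $t$ sees all tokens. Under *causal* attention it sees tokens $0,\dots,t$. The *width* is the largest of the state dimension, the FFN size, and the sum of the head dimensions in a layer.

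**Abstract transformers.** Our lower bound holds in a stronger model, which charges only for attention. An *abstract transformer* with $L$ layers, width $m$ and precision $p\ge\log_2N$ has the following form.

- The initial state of token $t$ is an arbitrary function of $(t,e_t)$.
- Each head has an arbitrary score function of two states and an arbitrary value function of one state. Scores and value coordinates lie in $[-2^p,2^p]$, and the value dimensions in a layer sum to at most $m$.
- The next state of a token is an arbitrary function of its current state and its softmax averages. Its output is an arbitrary function of its final state.
- The output must remain accurate when every coordinate of every softmax average is perturbed by at most $2^{-p}$.

### 2.3 Alignment Model

Let $w_j=\exp(-\|\bar y_j\|^2)$ and
$$Z_i=\sum_{j:\,r_j\le r_i}w_j,\qquad A_i=\sum_{j:\,r_j\le r_i}w_j\bar y_j,\qquad \mu_i=A_i/Z_i .$$
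Indexed by responses instead of ranks, the PL loss of [1] is $\mathcal L(W)=\sum_i(\|\bar y_i\|^2+\log Z_i)$. Differentiating gives
$$\nabla_W\mathcal L=-2gx^\top,\qquad g=\sum_{i=1}^N(\bar y_i-\mu_i).\tag{1}$$
As observed in [1], a gradient step on $W$ has the same effect as replacing every $y_i$ by $y_i-2\eta g$.

A transformer *implements the PL step to accuracy $\varepsilon$* if, on every admissible input, token $t$ outputs $(x,\,y_t-2\eta\hat g_t,\,r_t)$ with $\|\hat g_t-g\|\le\varepsilon$. Under causal attention, $g$ is replaced by the vector (1) of the first $t$ triplets. This is the online objective proposed in the appendix of [1].

## 3 Main Results

All proofs are in Appendix B.

### 3.1 A Simple Case: Full Attention

By (1), it is enough for token $i$ to compute $\mu_i$. This is a softmax average with scores $-\|\bar y_j\|^2$, restricted to $r_j\le r_i$. For large $\gamma$, the product
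$$e^{-\gamma(r_i+\delta/2)}\cdot e^{\gamma r_j}\tag{2}$$
is tiny when $r_j\le r_i$ and huge otherwise. Subtracting it from the score imposes the restriction using a single query–key coordinate. This needs large weights, which we can avoid by giving each scale of reward differences its own heads.

**Theorem 3.1.** *For all $N,\delta,\varepsilon$, each of the following implements the PL step to accuracy $\varepsilon$ under full attention.*

*(a) A standard transformer with three blocks having $3$, $1$ and $1$ heads, no FFNs, and width $O(n_x+d)$.*

*(b) A standard transformer with three blocks, width $O(n_x+d\Lambda^2)$, and weights bounded by $e^{O(\Lambda)}$.*

*(c) An abstract transformer with two layers, the width in (b), and precision $O(\Lambda)$.*

Part (a) replaces the $N-1$ three-head blocks of [1, Theorem 3.3] by three. In part (b), all weights are polynomial in $N$, $1/\delta$, $1/\varepsilon$ and the dimensions.

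### 3.2 Extension to Causal Attention

Under a causal mask, token $i$ cannot compute $\mu_i$, because later responses change it. We instead summarize intervals of rewards in such a way that adjacent summaries can be merged. Say that the rewards are *on the $M$-grid* if they are distinct elements of $\{0,1/M,\dots,1-1/M\}$, and take $\delta=1/M$. The case $M=N$ describes a critic that reports ranks.

**Theorem 3.2.** *Let the rewards be on the $M$-grid and let $1\le L\le\log_2M$. A causal standard transformer with $4L+3$ blocks, width $O(n_x+dM^{1/L}\Lambda^3)$ and weights bounded by $e^{O(L\Lambda)}$ implements the PL step to accuracy $\varepsilon$. So does a causal abstract transformer with $L$ layers, the same width, and precision $O(L\Lambda)$.*

The exponent $1/L$ is optimal.

**Theorem 3.3.** *Let $d\ge2$ and $R\ge1$. There is a constant $c>0$ with the following property. Suppose that a causal transformer of width $m$ implements the PL step to accuracy $N^{-8L}$ for rewards on the $N$-grid, even if only at the last token.*

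*(a) If it is abstract, with $L$ layers and precision $p$, then $mp\ge cN^{1/L}/L^4$.*

*(b) If it is standard, with $L$ blocks and weights bounded by $2^p$, where $p\ge\log_2(Nm)$, then $mp\ge cN^{1/L}/L^6$.*

*For $L=1$ both statements also hold under full attention.*

Part (b) allows exact real arithmetic. Together, the three theorems determine the depth.

**Corollary 3.4.** *Fix $d\ge2$, $n_x$ and $R\ge1$. Let the rewards be on the $N$-grid and let $\varepsilon=e^{-\log^2N}$. Require the width and the precision (for standard transformers, the logarithm of the weight bound) to be at most $(\log N)^a$, where $a$ is a sufficiently large constant. For large $N$, the least depth that implements the PL step is:*

| | Abstract (layers) | Standard (blocks) |
|---|---|---|
| Full attention | $2$ | $2$ or $3$ |
| Causal attention | $\Theta(\log N/\log\log N)$ | $\Theta(\log N/\log\log N)$ |

These results revise the roles assigned to the transformer modules in [1].

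1. **Ranking alone does not require depth.** With full attention, more responses require no more layers.
2. **The causal mask does require depth.** This holds even when the ranking is known in advance, since all our hard inputs share the same rewards.
3. **FFNs are not needed to express the step.** Attention supplies every nonlinearity in Theorem 3.1(a). This is compatible with the ablations in [1], which concern trained models.

The lower bound also has a discrete form, in which accuracy plays no part.

**Theorem 3.5.** *For all $n$ and $L$ there is an explicit function of $n$ tokens, over an alphabet of size $O(L)$, with the following property. In the model of Chen, Peng and Wu [2], every $L$-layer decoder that computes it with $H$ heads of dimension $d_h$ and $p$-bit precision satisfies $Hd_hp=\Omega(n^{1/L}/L^3)$.*

**Relation to Previous Theoretical Analyses.**

- **Alignment: linear vs. optimal depth.** The $(N-1)$-block construction of [1] is the best that we know of for the PL step, and it comes with no lower bound.
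- **Decoder lower bounds: $n^{2^{-4L}}$ vs. $n^{1/L}$.** Chen, Peng and Wu [2] prove $Hd_hp>n^{2^{-4L}}$ for sequential function composition. This is the strongest bound for multi-layer decoders that we know of, and it reaches depth of order $\log\log n$. Theorem 3.5 reaches order $\log n/\log\log n$. We use their communication model with a different task and a different proof.
- **Encoders vs. decoders.** The separation in [2] compares $O(\log L)$ encoder layers with $L$ decoder layers on a task that depends on $L$. Corollary 3.4 compares two layers with $\Theta(\log N/\log\log N)$ on a single task.

## 4 Conclusion

At polylogarithmic size, a Plackett–Luce gradient step takes constant depth under full attention and depth $\Theta(\log N/\log\log N)$ under causal attention. Our results concern what transformers can express, and do not say what training finds. The lower bound for the PL step uses accuracy $N^{-8L}$, and we leave open the causal depth at coarser accuracy. We also leave open whether two standard blocks suffice under full attention.

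# Appendix

## A Additional Related Work

**In-context optimization.** Transformers can implement gradient methods for least squares [3], for other convex losses [4], and for the exponential loss [5]. Those losses are sums of terms that each involve one example. The PL loss couples the examples through nested sets, which are the risk sets of Cox's partial likelihood [6].

**Ranking with attention.** The RASP language [7] sorts in constant depth, but takes comparison masks as a primitive. The general simulation of parallel algorithms in [8] uses polynomial width. Yu et al. [9] show that a single head cannot efficiently retrieve the token with the $k$-th largest score. Our constructions never need to do so.

**Tools for the constructions.** Linearizing softmax with two heads appears in [3], and using a head and an extra token as a neuron appears in [10]. Quadratic scores for addressing tokens are standard. The exponential sums are those of [11]. The causal construction follows the idea of path copying in persistent search trees [12].

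**Tools for the lower bound.** Communication arguments for one attention layer appear in [13]. The multi-layer model, including the use of groups of tokens that shrink along the sequence, is due to [2] and is also used in [14]. Our repeated use of Cauchy–Schwarz adapts the method of Babai, Nisan and Szegedy [15]. Giving each level of a tree to a different player is familiar from pointer jumping [16].

## B Proofs

We describe the constructions as programs acting on the states $h_1,\dots,h_N$. Let $J_t=[N]$ under full attention and $J_t=[t]$ under causal attention. Given a bilinear form $B$ and a matrix $V$, an *instruction* returns one of the following at token $t$.

- **Sum:** $\sum_{j\in J_t}e^{B(h_t,h_j)}Vh_j$.
- **Local:** $e^{B(h_t,h_t)}$ or $B(h_t,h_t)$.
- **Lookup:** $Vh_{j^*}$, where $j^*$ maximizes $B(h_t,h_j)$ over $J_t\cup\{0\}$, with $h_0=0$. The maximizer must win by a margin of at least $1$.

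States contain a constant coordinate, so $B(h_t,h_t)$ can be any polynomial of degree at most two. We denote this coordinate by $\kappa_j$. It equals $1$ for $j\ge1$ and $0$ for the blank token.

A *step* either applies a residual ReLU layer, or runs several instructions in parallel and adds a linear function of their results to the state. No step writes to the coordinates $(1,t,t^2)$.

The *dimension* of an instruction is $\operatorname{rank}B$ plus the dimension of its result. The *width* of a program is the largest of its state dimension, the size of a ReLU layer, and the total dimension of the instructions in a step. A program is *$\Lambda$-bounded* if, on all admissible inputs, every exponent that it evaluates is at most $\Lambda$, while $N$, the width, all coefficients and all state coordinates are at most $e^\Lambda$ in absolute value.

### B.1 Proof of Theorem 3.1

The proof uses Lemmas B.1–B.3, which follow it. Put $s_j=-\|\bar y_j\|^2$.

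**Part (a).** For $\tau,\gamma>0$ define
$$f_i=e^{\tau s_i}/\tau,\qquad\alpha_i=e^{-\gamma(r_i+\delta/2)},\qquad\beta_i=e^{\gamma r_i}.$$
Let $\hat\mu_i$ be the softmax average of $\bar y_1,\dots,\bar y_N$ with scores $f_j-\alpha_i\beta_j$.

As $\tau\to0$, we have $f_j-1/\tau\to s_j$ uniformly, and the common shift $1/\tau$ does not affect the softmax. The product $\alpha_i\beta_j$ in (2) is at most $e^{-\gamma\delta/2}$ if $r_j\le r_i$, and at least $e^{\gamma\delta/2}$ otherwise. Since $Z_i\ge e^{-R^2}$, we can fix $\tau$ and $\gamma$ so that $\|\hat\mu_i-\mu_i\|\le\varepsilon/(4N)$ on all admissible inputs.

*Block 1* computes $f_i,\alpha_i,\beta_i$ with three heads. Each is a multiple of an exponential Local instruction, so Lemma B.2 provides any desired accuracy. By uniform continuity, we can make the resulting change in $\hat\mu_i$ at most $\varepsilon/(4N)$.

*Block 2* has one head, with scores $f_j-\alpha_i\beta_j+U\kappa_j$ and values $\bar y_j$. Block 1 has changed the blank token, but its state is bounded independently of $U$ and still has $\kappa_0=0$. For large $U$ the blank token therefore affects the average by at most $\varepsilon/(4N)$. Call the result $\tilde\mu_i$.

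*Block 3* has one head, with scores $U'\kappa_j$ and values $N(\bar y_j-\tilde\mu_j)$. For large $U'$ its output is within $\varepsilon/4$ of $\sum_{j\ge1}(\bar y_j-\tilde\mu_j)$, and hence within $\varepsilon$ of $g$. The output matrix multiplies it by $-2\eta$ and adds it to $y_t$.

The state has $n_x+2d+7$ coordinates, and each head has dimension $O(d)$.

**Parts (b) and (c).** Let $\Lambda'=C\Lambda$ for a large constant $C$, and let $\tau=e^{-\Lambda'}$. Lemma B.1, applied with $\Lambda'$, gives approximations
$$z^{-1}\approx\sum_{k=1}^Tc_ke^{-\lambda_kz},\qquad z^{-1/2}\approx\sum_{k=1}^Tc_k'e^{-\lambda_kz},\tag{3}$$
with $T=O(\Lambda^2)$ terms and relative error at most $\tau$ on $[\tau,1/\tau]$.

Put $\Delta_{ij}=r_i-r_j+\delta/2$. Then $\delta/2\le|\Delta_{ij}|\le2$, and $\Delta_{ij}>0$ exactly when $r_j\le r_i$. Since $\operatorname{sign}\Delta=\Delta\cdot(\Delta^2)^{-1/2}$,
$$\chi_{ij}:=\frac12+\frac{e^{\tau\Delta_{ij}}-1}{2\tau}\sum_kc'_ke^{-\lambda_k\Delta_{ij}^2}=\mathbf 1[r_j\le r_i]+O(\tau).$$

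The program has three steps.

1. Compute $s_i$ and $r_i^2$ by Local instructions.
2. Compute $(\tilde Z_i,\tilde A_i)=\sum_j\chi_{ij}e^{s_j}(1,\bar y_j)$. This is a linear combination of $2T+1$ Sum instructions. Their exponents are $s_j$, $\;s_j-\lambda_k\Delta_{ij}^2$ and $s_j-\lambda_k\Delta_{ij}^2+\tau\Delta_{ij}$. Each is at most $2$ and is bilinear in $(1,r_i,r_i^2)$ and $(1,r_j,r_j^2,s_j)$.
3. Compute $\tilde g=\sum_j\bar y_j-\sum_kc_k\sum_je^{-\lambda_k\tilde Z_j}\tilde A_j$ by $T+1$ Sum instructions, and add $-2\eta\tilde g$ to $y_t$.

Both $\tilde Z_i$ and $\tilde A_i$ have error $O(N\tau)$. Also $e^{-R^2}\le Z_i\le N$ and $\|A_i\|\le RZ_i$. For large $C$ it follows that $\tilde Z_i\in[\tau,1/\tau]$ and $\|\tilde g-g\|=O(N^2\tau)\le\varepsilon/2$.

The program is $O(\Lambda)$-bounded and has width $O(n_x+dT)$. Only two of its steps contain Sum or Lookup instructions. Lemma B.3, applied with a large constant multiple of $\Lambda$, gives (b) and (c). ∎

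In the next three lemmas, $\Lambda\ge1$ is arbitrary.

**Lemma B.1 (Exponential sums; cf. [11]).** *For $\beta\in\{1/2,1\}$ there are $O(\Lambda^2)$ pairs $c_k,\lambda_k\in(0,e^{O(\Lambda)}]$, with $\lambda_k$ independent of $\beta$, such that*
$$\Big|z^\beta\sum_kc_ke^{-\lambda_kz}-1\Big|\le e^{-\Lambda}\qquad\text{for all }z\in[e^{-\Lambda},e^\Lambda].$$

*Proof.* The Schwartz function $\varphi(s)=\exp(\beta s-e^s)$ has Fourier transform $\Gamma(\beta-i\omega)=O(e^{-|\omega|})$. Poisson summation gives
$$h\sum_{k\in\mathbb Z}\varphi(kh+\log z)=\sum_{n\in\mathbb Z}\Gamma(\beta-2\pi in/h)\,z^{2\pi in/h}.$$
Take $h=1/(C\Lambda)$. The right side is then $\Gamma(\beta)+O(e^{-C\Lambda})$. Since $\varphi(s)=O(e^{-|s|/2})$, dropping the terms with $|kh|>C\Lambda$ on the left costs $O(e^{-(C-1)\Lambda/2})$. Set $\lambda_k=e^{kh}$ and $c_k=he^{\beta kh}/\Gamma(\beta)$, and take $C$ large. ∎

**Lemma B.2 (Construction of one instruction).** *Suppose that $h_0=0$ and that the coordinates $(1,t,t^2)$ are exact. Suppose also that $N$, the dimensions, the coefficients and the state coordinates are bounded by $2e^\Lambda$, that evaluated exponents are at most $\Lambda+1$, and that Lookup margins are at least $1/2$. For every $\xi\in(0,1)$, an instruction can be computed to within $\xi$ by one softmax head, or by two in the case of $B(h_t,h_t)$. The weights are at most $(e^\Lambda/\xi)^{O(1)}$, and each head's dimension exceeds that of the instruction by $O(1)$.*

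*Proof.* For Sum, use the scores $B(h_t,h_j)-U\kappa_j$ and values $Vh_j$, and multiply the output by $e^U$. The blank token has score $0$ and value $0$, so the result is
$$\frac{\sum_{j\in J_t}e^{B(h_t,h_j)}Vh_j}{1+e^{-U}\sum_{j\in J_t}e^{B(h_t,h_j)}}.$$
Both sums are at most $e^{O(\Lambda)}$ in norm, so $U=O(\Lambda+\log(1/\xi))$ suffices.

For $e^{B(h_t,h_t)}$, apply this construction to the values $\kappa_j$ and the form $B(h_t,h_j)-U'(t-j)^2$. The added term is bilinear in the positional coordinates, and this bilinear form vanishes on $h_0$. Since $|B|\le e^{O(\Lambda)}$, the choice $U'=e^{O(\Lambda)}+\log(1/\xi)$ makes the terms with $j\ne t$ sum to at most $\xi/2$.

For $Q=B(h_t,h_t)$, choose $\tau=\xi e^{-O(\Lambda)}$ so that $(e^{\tau Q}-e^0)/\tau$ is within $\xi/2$ of $Q$. Compute both exponentials to within $\xi\tau/4$.

For Lookup, use the scores $UB(h_t,h_j)$. The losing tokens have total weight at most $Ne^{-U/2}$, so $U=O(\Lambda+\log(1/\xi))$ suffices. ∎

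**Lemma B.3 (Construction of a program).** *A $\Lambda$-bounded program with $D$ steps and width $m$ is simulated, to within $e^{-\Lambda}$ in every coordinate, by a standard transformer with $D$ blocks, width $O(m)$ and weights at most $e^{O(D\Lambda)}$. It is also simulated by an abstract transformer of width $O(m)$ and precision $O(D\Lambda)$, with one layer for each step that contains a Sum or a Lookup.*

*Proof.* Suppose that the states before a step are within $\zeta\le e^{-C\Lambda}$ of the exact ones, where $C$ is a large constant. Every bilinear form then changes by at most $e^{O(\Lambda)}\zeta\le1/4$. Thus every Lookup keeps its winner and the hypotheses of Lemma B.2 hold. The result of the exact step changes by at most $e^{O(\Lambda)}\zeta$.

Replace each instruction by its heads from Lemma B.2. The error after the step is at most $e^{O(\Lambda)}(\zeta+\xi)$. By induction, a choice $\xi=e^{-O(D\Lambda)}$ keeps the error below $e^{-C\Lambda}$ through all $D$ steps.

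It remains to keep $h_0=0$. In a ReLU step we use $\kappa$ in place of biases, so zero is preserved. After an attention step, the FFN adds
$$-\operatorname{ReLU}(u-2e^\Lambda\kappa)+\operatorname{ReLU}(-u-2e^\Lambda\kappa)\tag{4}$$
to each non-positional coordinate $u$. This equals $-u$ at the blank token and $0$ at all other tokens.

The abstract transformer performs the purely Local and ReLU steps, and the reset of $h_0$, inside its token-wise maps. For $p=O(D\Lambda)$ large enough, all scores and values that occur are bounded by $2^p$, and we clip the score and value functions elsewhere. A perturbation of size $2^{-p}$ then contributes at most a further $\xi$ after the output weights are applied. ∎

### B.2 Proof of Theorem 3.2

**Summaries.** Take $c_k,\lambda_k$ from (3). For a set $I$ of tokens and $i\in I$, let $Z_i^I$ and $A_i^I$ be the sums defining $Z_i$ and $A_i$, restricted to $j\in I$. The *summary* of $I$ consists of
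$$Y(I)=\sum_{i\in I}\bar y_i,\qquad Z(I)=\sum_{i\in I}w_i,\qquad A(I)=\sum_{i\in I}w_i\bar y_i,$$
$$E_k(I)=\sum_{i\in I}e^{-\lambda_kZ_i^I},\qquad F_k(I)=\sum_{i\in I}e^{-\lambda_kZ_i^I}A_i^I\qquad(k\in[T]).$$
It has $O(dT)$ coordinates, and the empty set has summary zero. By (3), the vector
$$Y([t])-\sum_kc_kF_k([t])\tag{5}$$
is within $NR\tau\le\varepsilon/2$ of the vector (1) for the first $t$ triplets.

Suppose that $I=I_0\cup\dots\cup I_{b-1}$, where all rewards in $I_\nu$ are below all rewards in $I_{\nu'}$ whenever $\nu<\nu'$. Write $Z_{<\nu}=\sum_{\nu'<\nu}Z(I_{\nu'})$, and define $A_{<\nu}$ in the same way. For $i\in I_\nu$ we have $Z_i^I=Z_{<\nu}+Z_i^{I_\nu}$ and $A_i^I=A_{<\nu}+A_i^{I_\nu}$. The quantities $Y,Z,A$ are additive, and
$$E_k(I)=\sum_\nu e^{-\lambda_kZ_{<\nu}}E_k(I_\nu),\qquad F_k(I)=\sum_\nu e^{-\lambda_kZ_{<\nu}}\big(F_k(I_\nu)+A_{<\nu}E_k(I_\nu)\big).\tag{6}$$

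Two Local steps therefore merge $b$ summaries. The first computes the exponentials and the products $A_{<\nu}E_k(I_\nu)$. The second computes the remaining products and adds them up. Each uses $O(bdT)$ instructions of rank one.

**Labels.** Let $b=\lceil M^{1/L}\rceil$ and $a_t^\ell=\lfloor Mr_t/b^\ell\rfloor$, so that $a_t^0=Mr_t$ and $a_t^L=0$. With the integer $\rho=a_t^0-b^{\ell+1}a_t^{\ell+1}$, we have
$$a_t^\ell=b\,a_t^{\ell+1}+\sum_{\nu=1}^{b-1}\big[\operatorname{ReLU}(\rho-\nu b^\ell+1)-\operatorname{ReLU}(\rho-\nu b^\ell)\big].$$
Thus $L-1$ ReLU steps of size $O(b)$ compute all the labels.

**Building the tree.** Let $I_t^\ell=\{j\le t:a_j^\ell=a_t^\ell\}$. Token $t$ computes the summary of $I_t^\ell$ for $\ell=0,\dots,L$ in turn.

Since the rewards are distinct, $I_t^0=\{t\}$, and three Local steps compute its summary. The first computes $\bar y_t$, $w_t$ and the squares of all labels. The second computes $w_t\bar y_t$ and $e^{-\lambda_kw_t}$. The third multiplies these.

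For $\ell\ge1$, the set $I_t^\ell$ is the union, in increasing order of reward, of
$$I_\nu=\{j\le t:a_j^{\ell-1}=ba_t^\ell+\nu\},\qquad 0\le\nu<b.$$
If $I_\nu$ is nonempty and $j^*$ is its last element, then $I_\nu=I_{j^*}^{\ell-1}$. So token $j^*$ already holds the required summary. We fetch it by a Lookup with score
$$j-(N+1)\big(a_j^{\ell-1}-ba_t^\ell-\nu\big)^2 .$$
This is a bilinear form of constant rank, because the squares of the labels are stored. A token $j\in I_\nu$ scores $j\ge1$, the blank token scores $0$, and every other token scores at most $-1$. The Lookup therefore has margin at least $1$, and it returns the summary of $I_\nu$ even when $I_\nu$ is empty.

One step of $b$ Lookups, followed by the two merging steps (6), completes level $\ell$. Finally $I_t^L=[t]$, and one Local step adds $-2\eta$ times (5) to $y_t$.

**Size.** There are $(L-1)+3+3L+1=4L+3$ steps. Exactly $L$ contain Lookups, and none contains a Sum. Since $b^L\le2^LM\le M^2$ and all exponents are nonpositive, the program is $O(\Lambda)$-bounded. With fresh coordinates at each level, its width is $O(n_x+LbdT)=O(n_x+dM^{1/L}\Lambda^3)$. Apply Lemma B.3. ∎

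### B.3 Proof of Theorem 3.3

We define a communication problem, reduce it to the PL step, and then prove that it is hard in Lemma B.4.

**A polynomial on a tree.** Take the complete $b$-ary tree of height $L$. Number its levels $V_1,\dots,V_{L+1}$ from the leaves to the root, and put $n_k=|V_k|=b^{L+1-k}$. For a leaf $v$, let $v_k$ be its ancestor in $V_k$, with $v_1=v$.

Fix a prime $q\in[11L,22L]$. Player $0$ holds $z_0\in\mathbb F_q^{V_1}$, and player $k\in[L]$ holds $z_k\in\mathbb F_q^{V_k}$. Define
$$P(z)=\sum_{v\in V_1}z_0(v)\big(z_1(v_1)+\dots+z_L(v_L)\big)^L\in\mathbb F_q.\tag{7}$$

**Observers.** A *system* assigns to each player $k$ states $X_k^0,\dots,X_k^L$ that depend only on $z_0,\dots,z_k$.

A *$k$-observer* listens to players $0,\dots,k$ for $k$ rounds. In round $s$ it receives from each player $j\le k$ a bit string of prescribed length. This string is a function of $X_j^{s-1}$ and of the strings the observer received in earlier rounds. The observer's *cost* is the total length of its transcript, and its output is a function of the transcript. A $0$-observer receives nothing.

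The system has *bandwidth* $S\ge1$ if, for each $k\in[L]$ and each fixed value of $z_k$, the states $X_k^0,\dots,X_k^{k-1}$ are determined by the transcript of some $(k-1)$-observer of cost at most $Sn_k$.

We prove (a) under the weaker assumption that the accuracy is $\varepsilon=2N^{-8L}$. Let $b=\lfloor(N/6)^{1/L}\rfloor$. If $b<500L^4$, the claim follows from $mp\ge1$ by taking $c$ small. So assume $b\ge500L^4$. Then
$$b\ge N^{1/L}/12,\qquad Lq\le b,\qquad L^3q^2\le Lb\le b^L\le N/6.\tag{8}$$

**Step 1: the hard inputs.** Each player has an *opening* and a *closing* token for each node on which it holds a value. There is also one final token. This makes at most $6b^L$ tokens, and we add padding tokens to reach $N$.

In the sequence, the blank and padding tokens come first and are counted as belonging to player $0$. The tokens of players $0,1,\dots,L$ follow in that order, and the final token comes last.

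The rewards do not depend on $z$. The final token has the lowest reward and the padding tokens have the highest. The remaining tokens are ranked by a depth-first traversal of the tree. The opening token of a node comes just before the tokens of its descendants, and its closing token comes just after them. At a leaf the order is: player 1 opens, player 0 opens, player 0 closes, player 1 closes.

Let $\rho_v$ be one plus the number of tokens whose reward is at most that of player 0's opening token at $v$. Then $1\le\rho_v\le N$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and put
$$\theta=N^{-3},\qquad\sigma_v=\sum_{k=1}^Lz_k(v_k)\in[0,Lq],\qquad\alpha_v=\frac{\rho_v^{L+1}z_0(v)}{N^{L+2}}\in[0,\tfrac16].$$

We define $L+1$ inputs, indexed by $j=0,\dots,L$, by specifying the weight $w$ and the first coordinate $\alpha$ of each $\bar y$.

- For $k\ge1$, the tokens of player $k$ at a node $u$ have $\alpha=0$ and $w=(1\pm j\theta z_k(u))/2$.
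- The tokens of player $0$ at a leaf $v$ have $w=1/2$ and $\alpha=\pm\alpha_v$.
- The final token and the padding tokens have $\bar y=0$, so $w=1$.

The plus sign is for opening tokens and the minus sign for closing tokens. In the first two cases $w\in[0.4,0.6]$, so the vector $\bar y=(\alpha,\sqrt{-\log w-\alpha^2},0,\dots,0)$ is well defined. It has weight $w$ and norm at most $1$. All these inputs are therefore admissible, with any fixed unit query $x$, and the tokens of player $k$ depend only on $z_k$ and $j$.

**Step 2: recovering $P$ from the gradients.** In a sum taken in reward order, the signed contributions of every completed pair cancel. Hence the first coordinate of $A_i$ vanishes unless $i$ is player 0's opening token at some leaf $v$. In that case it equals $\alpha_v/2$, and $Z_i=(\rho_v+j\theta\sigma_v)/2$. The first coordinates of the $\bar y_i$ sum to zero. So on input $j$, the first coordinate of $-g$ is
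$$G_j=\sum_{v\in V_1}\frac{\alpha_v}{\rho_v+j\theta\sigma_v}.$$

The partial fraction identity
$$\sum_{j=0}^L\binom Lj\frac{(-1)^j}{\rho+jh}=\frac{L!\,h^L}{\prod_{j=0}^L(\rho+jh)}$$
gives
$$\frac{N^{4L+2}}{L!}\sum_{j=0}^L(-1)^j\binom LjG_j=\sum_vz_0(v)\,\sigma_v^L\prod_{j=0}^L\Big(1+\frac{j\theta\sigma_v}{\rho_v}\Big)^{-1}.\tag{9}$$

Each product lies in $[1-L^3q\theta,1]$. By (8), the right side of (9) differs from the integer $\sum_vz_0(v)\sigma_v^L$ by at most
$$b^L(Lq)^LL^3q^2\theta\le1/36.$$
Errors of $\varepsilon$ in the $G_j$ change the left side by at most $2\varepsilon N^{4L+2}\le4/N^2$. Rounding and reducing modulo $q$ thus recovers $P(z)$ from the outputs of the final token on the $L+1$ inputs.

**Step 3: the transformer defines a system.** Consider a head, a token $t$, and a player whose tokens all precede $t$. Let $D$ be the sum of the exponentiated scores from $t$ to that player's tokens, and let $\bar v$ be the corresponding weighted mean of their values. The player sends $\log D$ and $\bar v$, rounded to multiples of $\zeta=2^{-2p-2}$. Since $|\log D|\le2^p+\log(N+1)$, this takes $O(mp)$ bits for all heads of a layer.

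Token $t$ combines these messages with the exact contribution of the tokens it sees in its own group. The final token forms a group by itself. Rounding changes each mixture coefficient by a factor in $[e^{-2\zeta},e^{2\zeta}]$. Each coordinate of the softmax average therefore changes by at most
$$\zeta+(e^{2\zeta}-1)2^p\le2^{-p}.$$
This perturbation is allowed, so the transformer remains accurate when every layer is evaluated in this way.

Let $X_k^\ell$ be the states of player $k$'s tokens after $\ell$ such layers, on all $L+1$ inputs. By causality, $X_k^\ell$ depends only on $z_0,\dots,z_k$. For fixed $z_k$, it is determined by the messages to these tokens in layers $1,\dots,\ell$. A message in layer $s$ depends only on the sender's states after $s-1$ layers and on the receiver's earlier messages.

Each token receives $O(L^3mp)$ bits over all inputs, layers and senders, and player $k\ge1$ has $2n_k$ tokens. So the system has bandwidth $S=O(L^3mp)$. By Step 2, the final token is an $L$-observer of cost at most $S$ that computes $P$. Lemma B.4 gives $b<32LS$, and (a) follows from (8).

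**Step 4: standard transformers.** On the hard inputs, all initial coordinates are at most $2^{O(p)}$. Softmax averages are convex combinations of values. So all states, scores and values stay below $2^{O(Lp)}$, even if the averages are perturbed by up to $1$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On this range, each block is therefore $2^{O(Lp)}$-Lipschitz in the maximum norm. Perturbations of size $2^{-p'}$ change the output by at most $2^{O(L^2p)-p'}$. For a suitable $p'=O(L^2p)$, we obtain an abstract transformer with precision $p'$ and accuracy $2N^{-8L}$ on the hard inputs. This proves (b).

With one layer, the output of the last token is the same with or without the causal mask. This proves the final assertion. ∎

**Lemma B.4 (Hardness of the tree polynomial).** *If a system has bandwidth $S$ and $b\ge32LS$, then no $L$-observer of cost at most $S$ computes $P$ on all inputs.*

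*Proof.* For $0\le k\le L$, call a function *$k$-dense* if it has the form
$$f(z_0,\dots,z_k)=\sum_{v\in V_1}z_0(v)\,f_v\big(z_1(v_1)+\dots+z_k(v_k)\big),$$
where:

- each $f_v$ is a polynomial over $\mathbb F_q$ of degree at most $k$;
- the coefficient of degree $k$ in $f_v$ is $\psi(v_{k+1})$, for some function $\psi:V_{k+1}\to\mathbb F_q$;
- $\psi$ is nonzero on at least a fraction $(1-\frac1{2L})^{L-k}$ of $V_{k+1}$.

This fraction is always at least $1/2$. The polynomial $P$ is $L$-dense.

Let $\omega=e^{2\pi i/q}$, and let all inputs be uniform and independent. We claim that for every $k$-dense $f$, and every $k$-observer of cost $C$ with output $\mathcal O$ in the complex unit disk,
$$\big|\mathbb E\,\mathcal O\,\omega^f\big|\le\begin{cases}0,&k=0,\\ 2^{\,C+1-n_k/(8L)},&k\ge1.\end{cases}\tag{10}$$

For $k=0$, the output is constant and $f$ is a nonzero linear form in $z_0$, so (10) holds. Now let $k\ge1$, and assume (10) for $k-1$.

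*Fixing a transcript.* Fix a transcript $\pi$. It occurs exactly when each player, in each round, sends the string prescribed by $\pi$ in response to the earlier strings of $\pi$. Its indicator therefore factors as
$$\mathbf 1_\pi=\mathcal A(z_{<k})\,\mathcal B_{z_k}(z_{<k}),$$
where $\mathcal A\in\{0,1\}$ checks players $0,\dots,k-1$ and $\mathcal B\in\{0,1\}$ checks player $k$. The factor $\mathcal A$ does not depend on $z_k$, because the states of those players do not.

The factor $\mathcal B$ depends only on $X_k^0,\dots,X_k^{k-1}$. By the bandwidth assumption, for each fixed $z_k$ the function $\mathcal B_{z_k}$ is the output of a $(k-1)$-observer of cost at most $Sn_k$.

Let $z_k'$ be an independent copy of $z_k$. Cauchy–Schwarz in $z_{<k}$ removes $\mathcal A$:
$$\begin{aligned}\big|\mathbb E\,\mathbf 1_\pi\omega^f\big|^2&\le\mathbb E_{z_{<k}}\big|\mathbb E_{z_k}\mathcal B_{z_k}\omega^f\big|^2\\&=\mathbb E_{z_k,z_k'}\Big[\mathbb E_{z_{<k}}\,\mathcal B_{z_k}\mathcal B_{z_k'}\,\omega^{f(z_{<k},z_k)-f(z_{<k},z_k')}\Big].\end{aligned}\tag{11}$$
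For fixed $z_k$ and $z_k'$, the two observers can run in parallel. So $\mathcal B_{z_k}\mathcal B_{z_k'}$ is the output of a $(k-1)$-observer of cost at most $2Sn_k$.

*The difference is usually dense.* As a polynomial in $\sigma$,
$$f_v(\sigma+z_k(v_k))-f_v(\sigma+z_k'(v_k))$$
has degree at most $k-1$. Its coefficient of degree $k-1$ is
$$\psi'(v_k)=k\,\psi(v_{k+1})\big(z_k(v_k)-z_k'(v_k)\big),$$
which depends only on $v_k$. Note that $k\ne0$ in $\mathbb F_q$.

The nodes in the support of $\psi$ have $n'\ge n_k/2$ children in total. At each child, $z_k$ and $z_k'$ agree independently with probability $1/q$. By the Chernoff bound, the probability of at least $n'/(2L)$ agreements is at most
$$(2eL/q)^{n'/(2L)}\le2^{-n_k/(4L)}.$$
Outside this event, the exponent in (11) is a $(k-1)$-dense function of $z_{<k}$.

*Completing the induction.* For such a pair $(z_k,z_k')$, the inner expectation in (11) is zero if $k=1$. If $k\ge2$, then $n_{k-1}=bn_k\ge32LSn_k$, and its modulus is at most
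$$2^{2Sn_k+1-4Sn_k}\le2^{-n_k}.$$
For all other pairs its modulus is at most $1$. Thus (11) is at most $2\cdot2^{-n_k/(4L)}$. Taking square roots and summing over the at most $2^C$ transcripts proves (10).

Finally, an $L$-observer that computes $P$ can output $\mathcal O=\omega^{-P}$. Since $n_L=b$, (10) would then give
$$1\le2^{S+1-b/(8L)}\le2^{1-3S}<1,$$
a contradiction. ∎

### B.4 Proof of Corollary 3.4

Here $\Lambda=O(\log^2N)$. The full-attention entries follow from Theorem 3.1 and the case $L=1$ of Theorem 3.3.

For the causal upper bound, apply Theorem 3.2 with $L=\lceil\log N/\log\log N\rceil$, so that $N^{1/L}\le\log N$.

For the causal lower bound, suppose that $L\le\log N/((a+7)\log\log N)$. For large $N$ we have $\varepsilon\le N^{-8L}$, and Theorem 3.3 applies. To account for both the width and the precision, restrict further to $L\le\log N/((2a+7)\log\log N)$. The theorem then gives $mp\ge c(\log N)^{2a+1}$, which contradicts $m,p\le(\log N)^a$. ∎

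### B.5 Proof of Theorem 3.5

Let $b=\lfloor(n/3)^{1/L}\rfloor$. The claim is trivial if $b<2$. Otherwise use the polynomial (7), with one token for each input symbol and one final token. This takes at most $3b^L$ tokens. List the players in the order $0,\dots,L$, and give any padding to player $0$.

We use the following reduction from [2]. For any partition of the input into consecutive groups, an $L$-layer decoder is simulated by an $L$-round protocol. In each round, each group receives $O(Hd_hp)$ bits per token of its own from each earlier group. A message depends only on the inputs of its sender and receiver and on the messages that they received in previous rounds.

Let the state of a player be its input together with the messages it has received. This is a system of bandwidth $S=O(L^2Hd_hp)$, and the final token is an $L$-observer of cost at most $S$. Lemma B.4 gives $Hd_hp=\Omega(b/L^3)=\Omega(n^{1/L}/L^3)$. ∎

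## C Extensions of the Construction

### C.1 Extension to Inputs without Positions or a Blank Token

The proof of Theorem 3.1(a) needs positions and the blank token only to compute its three features. We may instead leave the first attention layer idle and let the first FFN approximate $s_i$, $\alpha_i$ and $\beta_i$. Each is a sum of continuous functions of single linear forms on a compact set, so piecewise linear interpolation gives any accuracy.

Blocks 2 and 3 then work with $s_j$ in place of $f_j$ and with $U=U'=0$. Thus three blocks and two heads in total suffice for the plain zero-padded triplets of [1]. The size of the first FFN now depends on $N$, $\delta$ and $\varepsilon$.

### C.2 Extension to Equal Rewards

The loss $\mathcal L$ and formula (1) remain well defined when rewards tie. The proof of Theorem 3.1 uses only that $r_j>r_i$ implies $r_j\ge r_i+\delta$. It therefore holds with ties.

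### C.3 Extension to Multiple Gradient Steps

Stack $K$ copies of the transformer in Theorem 3.1(a). After each copy, use an FFN to erase the scratch coordinates and to reset the blank token as in (4).

An exact step translates all responses by the same vector, so $\|g\|\le2NR$ at every step. We may therefore build each copy for the radius $R+4\eta NRK+1$. The exact step is uniformly continuous on this compact set of inputs. Hence $3K$ blocks of width $O(n_x+d)$ implement $K$ gradient steps to any prescribed accuracy, compared with $K(N-1)$ blocks in [1].
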